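\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\GC}{\mathsf{G}}
\newcommand{\sO}{O^{\sim}}
\newcommand{\rmd}{\mathbin{\mathrm{rem}}}
\DeclareMathOperator{\diag}{diag}

\title{A Las Vegas algorithm of polylogarithmic depth and nearly matrix
multiplication work for Hermite normal forms over $\FF_q[x]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\m F\in\FF_q[x]^{n\times n}$ be nonsingular of degree $d$, let $\omega$ be the
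exponent of matrix multiplication, and fix $\varepsilon>0$. We give a Las Vegas
parallel algorithm for the Hermite and Smith normal forms of $\m F$. Its depth is
polynomial in $\log(ndq)$, and it performs $n^\omega d+(nd)^{1+\varepsilon}$ bit
operations up to a factor polynomial in $\log(ndq)$. This is essentially the cost of
the fastest sequential algorithms. To our knowledge, polylogarithmic depth previously
required work about $(nd)^\omega$. In characteristic zero we obtain polylogarithmic
depth with $\sO(n^\omega d+(nd)^{(\omega+1)/2})$ field operations, which matches the
sequential bound when $d\le n$. Both results follow from a reduction, valid over any
sufficiently large field, to matrix products and gcds of scalar polynomials.
\end{abstract}

\section{Introduction}

The columns of a nonsingular matrix $\m F\in\K[x]^{n\times n}$, with $\K$ a field,
generate a $\K[x]$-module. This module has exactly one basis of the shape
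\[
\m H=\begin{bmatrix}h_1\\ h_{21}&h_2\\ \vdots&&\ddots\\ h_{n1}&h_{n2}&\cdots&h_n\end{bmatrix},
\qquad h_i \text{ monic},\quad \deg h_{ij}<\deg h_i ,
\]
called the Hermite normal form of $\m F$. Computing it generalizes both Gaussian
elimination and the extended Euclidean algorithm.

Sequentially, the form can be found in about the time needed to multiply two matrices
of the same dimension $n$ and degree $d$ as $\m F$. Following the randomized method of
Gupta and Storjohann \cite{GS11}, Zhou and Labahn \cite{ZL16} reached
$\sO(n^\omega d)$ field operations deterministically, where $\sO$ hides logarithmic
factors. Labahn, Neiger and Zhou \cite{LNZ17} then replaced $d$ by an average degree.

The parallel bounds are much weaker. Kaltofen, Krishnamoorthy and Saunders
\cite{KKS87} obtained polylogarithmic depth with a large polynomial amount of work.
Villard \cite{Vil96} reduced the problem to linear algebra over $\K$ in dimension $nd$.
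With the randomized algorithms of \cite{KP91,Ebe91} this gives work
$\sO((nd)^\omega)$, the best bound known to us for general $n$ and $d$. There is a gap
already for the gcd of two polynomials of degree $N$. Polylogarithmic depth is
classical \cite{BGH82}, and even constant depth is possible with unbounded fan-in
\cite{AW24}, but the structured matrix methods that apply over general fields take
work about $N^2$ \cite{Pan92,BP94}.

The fast sequential algorithms rest on order bases, that is, on matrix Pad\'e
approximation. Order bases are computed by halving the order, and the second half
cannot start before the first has finished. The depth is therefore at least linear in
the degree. The algorithm of \cite{ZL16} nevertheless has a feature that suggests a
parallel version. It replaces $\m F$ by the two diagonal blocks of a block triangular
form, and its recursive calls on these blocks are \emph{independent}. We keep this
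recursion, and show how to split and recombine without solving any general Pad\'e
problem.

Our results concern nonsingular $\m F$. The integer $d\ge1$ need only bound the average
row degree or the average column degree. The following algorithms are Las Vegas and
compute the Smith form as well as the Hermite form.
\begin{itemize}
\item Over a field with at least $cn^5d$ elements, $c$ a constant, polylogarithmic
depth is achieved with $\sO(n^\omega d+\GC(nd))$ field operations. Here $\GC(N)$ is
the work needed for gcds and modular inverses of degree $N$ in polylogarithmic depth
(Theorem~\ref{thm:reduction}). The term $\GC(nd)$ cannot be avoided
(Remark~\ref{rem:necessary}).
\item Over every finite field $\FF_q$, and for every fixed $\varepsilon>0$, depth
$(\log ndq)^{O(1)}$ is achieved with
$(n^\omega d+(nd)^{1+\varepsilon})(\log ndq)^{O(1)}$ bit operations
(Theorem~\ref{thm:main}).
\item In characteristic zero, polylogarithmic depth is achieved with
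$\sO(n^\omega d+(nd)^{(\omega+1)/2})$ field operations (Theorem~\ref{thm:main}).
\end{itemize}

The main idea is to use Schur complements of $\m FV$, with $V$ a random constant
matrix, where \cite{ZL16} uses kernel and column bases. These Schur complements have
spurious denominators of large degree. Modulo such a denominator, however, the
numerator has rank one. One row and one column then suffice to remove the denominator,
provided that we know it. It is a factor of a principal minor, and we compute minors
from a power series in two variables, each of which serves as the lifting parameter
for the other.

Several ingredients are borrowed. Random preconditioning for normal forms is from
\cite{KKS87}, and high-order lifting is from \cite{Sto03}. Rank one structure modulo a
determinant underlies the outer product formula of \cite{Sto15}. Cutting rows of high
degree and dividing by means of series expansions follow \cite{GS11,GSSV12,ZL16}. Our
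determinant routine descends from Strassen's removal of divisions \cite{Str73} and its
combination with Krylov sequences by Kaltofen and Villard \cite{Kal92,KV04}. Villard
\cite{Vil26} has recently revisited the division-free determinant. We use
Theorem~\ref{thm:det} as a tool, and claim no priority for it as a statement on
division-free complexity. Our gcd over finite fields relies on the method of Kedlaya
and Umans \cite{KU11}.

Section~\ref{sec:prelim} fixes the cost model. Section~\ref{sec:det} treats
determinants, and Section~\ref{sec:rem} treats remainders of matrices that are too
large to write down. Section~\ref{sec:hermite} contains the Hermite form algorithm.
Section~\ref{sec:gcd} supplies the gcds and the final bounds, and we close with open
questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Parallel Cost}

We use a PRAM in which arithmetic operations and zero tests in $\K$ have unit cost.
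Random field elements are drawn uniformly and independently from a finite set
$\Omega\subseteq\K$. A computation has \emph{parallel cost} $w$ if it performs $\sO(w)$
operations and its depth is polylogarithmic in the dimensions and degrees involved. A
Las Vegas algorithm reports failure with probability at most $1/2$ and is otherwise
correct. The exponent $2<\omega\le3$ is that of a fixed bilinear matrix multiplication
algorithm valid over the fields considered.

Multiplying $k\times k$ matrices of degree $e\ge1$ has parallel cost $k^\omega e$ and
needs no division \cite{CK91}. Bivariate products reduce to this by Kronecker
substitution. Newton iteration inverts a power series matrix at the parallel cost of a
product, given the inverse of the constant term. Division with remainder, Taylor
shift, multipoint evaluation and interpolation in degree $N$ have parallel cost $N$
\cite{BP94}.

The \emph{gcd problem} of degree $N$ is to find the monic gcd of $f\ne0$ and $g$, both
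of degree at most $N$, and also $g^{-1}\bmod f$ when the gcd is $1$. We let $\GC(N)$
bound the parallel cost of a Las Vegas algorithm for it. We assume that $\GC(N)/N$ is
nondecreasing and that $\GC(2N)=O(\GC(N))$. In particular
$\sum_i\GC(N_i)\le\GC(\sum_iN_i)$.

\subsection{Remainders and Hermite Bases}

A rational matrix is \emph{proper} if its entries have degree at most $0$, and
\emph{strictly proper} if they have negative degree. Write
$x^{\vec\delta}=\diag(x^{\delta_1},\dots,x^{\delta_k})$. A polynomial matrix $\m T$ is
\emph{row monic} with degrees $\vec\delta$ if $x^{-\vec\delta}\m T-I$ is strictly
proper. Then $\m T^{-1}$ is proper, and $\det\m T$ is monic of degree $\sum\delta_i$.
Hermite forms are row monic.

A polynomial matrix $\m Y$ is \emph{reduced modulo} such a $\m T$ if its $i$th row has
degree less than $\delta_i$ for every $i$. Equivalently, $\m T^{-1}\m Y$ is strictly
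proper. Every polynomial matrix $\m X$ with $k$ rows is uniquely $\m{TQ}+\m Y$ with
$\m Q$ polynomial and $\m Y$ reduced, since $\m Q$ must be the polynomial part of
$\m T^{-1}\m X$. We write $\m Y=\m X\rmd\m T$ and note that $\deg\m Q\le\deg\m X$.

The \emph{Hermite basis} of a polynomial matrix of full row rank is the square matrix
in Hermite form with the same column module. If $J=(a,b]$ is an interval of indices,
$\m H_J$ is the diagonal block of $\m H$ on the indices $a+1,\dots,b$.

\section{Determinants by Alternate Lifting}\label{sec:det}

We begin with a class of Pad\'e problems that are easy in parallel, namely those that
become trivial when a parameter is set to zero. In the next two lemmas
$\mathcal R=\K[y]/(y^L)$, and costs count operations in $\K$. The first lemma is a
form of Newton iteration for structured matrices \cite{Pan92}.

\begin{lem}\label{lem:toeplitz}
Let $\mathcal T$ be block Toeplitz over $\mathcal R$, with $r\times r$ blocks of size
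$k\times k$, and suppose $\mathcal T\equiv I\bmod y$. Solving a system with matrix
$\mathcal T$ and $k$ right-hand sides has parallel cost $k^\omega rL$ and needs no
division.
\end{lem}
\begin{proof}
Let $Z$ be the block down-shift matrix. The matrix $Z\mathcal T-\mathcal TZ$ vanishes
outside its first block row and last block column. We can thus write it as $PQ$, where
$P$ has $2k$ columns. Put $W=\mathcal T^{-1}$, $X=WP$ and $Y=QW$, so that $WZ-ZW=XY$.
The block columns $w_j$ of $W$ and $Y_j$ of $Y$ satisfy $w_{j+1}=Zw_j+XY_j$, and hence
\[
w_j=Z^jw_0+\sum_{l<j}Z^{j-1-l}XY_l\qquad(0\le j<r).
\]
This expresses $W$ as a block Toeplitz matrix plus a product of two block Toeplitz
matrices, all read off from $w_0$, $X$ and $Y$.

If these three are known modulo $y^\ell$, the same expression defines a matrix
$\tilde W\equiv W\bmod y^\ell$. We can apply $\tilde W$ to $O(k)$ columns or rows at
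parallel cost $k^\omega rL$. If $\tilde X\equiv X\bmod y^\ell$, then
$\tilde X+\tilde W(P-\mathcal T\tilde X)\equiv X\bmod y^{2\ell}$. We update $w_0$ and
$Y$ in the same way. Starting from $W\equiv I\bmod y$, we reach precision $L$ in
$\lceil\log_2L\rceil$ steps.
\end{proof}

\begin{lem}\label{lem:extend}
Let $\m A\in\mathcal R[x]^{m\times m}$ have degree at most $e$, with $\m A(0)$
invertible. Let $\m T=\sum T_ix^i$ be a $k\times k$ submatrix of $\m A^{-1}$, and
suppose $me=kr$. Assume that, modulo $y$, the coefficient $T_r$ is a known permutation
matrix and all other $T_i$ with $0<i<2r$ vanish. Given $T_0,\dots,T_{2r}$, we can
compute $T_0,\dots,T_{4r}$ at parallel cost $k^\omega rL$ without division. If $k=1$ we
also obtain $\det\m A/\det\m A(0)$.
\end{lem}
\begin{proof}
The coefficients of $\m A^{-1}$ obey a recurrence of order $e$. Its block companion
matrix $M$ has dimension $me$ and satisfies $\det(I-xM)=\det\m A/\det\m A(0)$. There
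are matrices $B,C$ over $\mathcal R$ with $T_i=CM^iB$ for $i\ge0$.

The block Hankel matrix $\mathcal H=(T_{i+j+1})_{0\le i,j<r}$ is a permutation matrix
modulo $y$, so it is invertible. It is the product of a square matrix and the square
matrix $\mathcal K=[B,MB,\dots,M^{r-1}B]$. Thus $\mathcal K$ is invertible, and
$M^rB=\sum_{j<r}M^jBD_j$ for some $D_j\in\mathcal R^{k\times k}$. It follows that
\[
T_{i+r}=\sum_{j<r}T_{i+j}D_j\qquad(i\ge0).
\]
The equations for $i=1,\dots,r$ form a system with matrix $\mathcal H$. After reversing
the block columns and multiplying each block by the inverse of the permutation, we
solve it by Lemma~\ref{lem:toeplitz}.

Let $\m D=I-\sum_jD_jx^{r-j}$. The recurrence says that $\m{TD}$ is a polynomial matrix
of degree less than $r$. We compute it and expand $\m T=(\m{TD})\m D^{-1}$. If $k=1$,
then $\mathcal K^{-1}M\mathcal K$ is a companion matrix and $\m D=\det(I-xM)$.
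\end{proof}

\begin{thm}\label{thm:det}
Let $\m A\in\K[x]^{m\times m}$ have degree at most $e$, where $e\ge1$, and let
$\m A(0)$ be invertible. Then $\det\m A$ and $\m A(0)^{-1}$ can be computed
deterministically at parallel cost $m^\omega e$.
\end{thm}
\begin{proof}
Suppose first that $\m A(0)=I$. By padding with an identity block we may assume that
$m$ is a power of $2$. Let $\Pi_k$ be the $k\times k$ cyclic shift matrix and set
\[
\m B(x,y)=I-x^e\Pi_m-y\,\Pi_m\m A(x).
\]
For a divisor $r$ of $m$, put $k=m/r$. Let $\m T^{(r)}$ be the $k\times k$ submatrix of
$\m B^{-1}$ on the rows and columns whose indices are multiples of $r$. Since
$\m B(x,0)=I-x^e\Pi_m$ and $\m B(0,y)=I-y\Pi_m$, we have
\begin{equation}\label{eq:axes}
\m T^{(r)}(x,0)=\sum_{l\ge0}x^{rel}\,\Pi_k^l,\qquad
\m T^{(r)}(0,y)=\sum_{l\ge0}y^{rl}\,\Pi_k^l .
\end{equation}

We compute $\m T^{(r)}$ modulo $(x^{2re+1},y^{2r+1})$ for $r=1,2,4,\dots,m$. Newton
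iteration handles $r=1$. To pass from $r$ to $2r$ we use Lemma~\ref{lem:extend} twice,
its hypothesis being given by \eqref{eq:axes}. First regard $\m B$ as a matrix of
degree at most $e$ in $x$ over $\K[y]/(y^{2r+1})$. As $me=k\cdot re$, the lemma raises
the precision in $x$ to $4re+1$. Next regard $\m B$ as a matrix of degree $1$ in $y$
over $\K[x]/(x^{4re+1})$. As $m=kr$, the lemma raises the precision in $y$ to $4r+1$.
We then extract the submatrix $\m T^{(2r)}$. This step has parallel cost
$k^\omega r^2e\le m^\omega e$, and there are $\log_2m$ steps.

When $r=m$ we have $k=1$, and Lemma~\ref{lem:extend} gives $\det\m B/(1-y^m)$ modulo
$y^{2m+1}$. From this we read the coefficient of $y^m$ in $\det\m B$, which is
$\det(-\Pi_m\m A)=-\det\m A$.

So far the algorithm is a division-free circuit. Applied to $I+xA_0$, it gives the
determinant of any constant matrix $A_0$. All partial derivatives of a circuit can be
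computed with a constant factor increase in size and depth \cite{BS83,KS91}, so we also
obtain the adjugate of $A_0$. The general case now follows from
$\det\m A=\det\m A(0)\cdot\det(\m A(0)^{-1}\m A)$.
\end{proof}

\section{Remainders of Implicit Matrices}\label{sec:rem}

In this section $k,e\ge1$ are parameters and $\Delta=ke$. We need to handle
$k\times k$ matrices whose entries all have degree about $\Delta$. Writing one down
would take $k^3e$ operations, so we represent them implicitly.

\subsection{Compact Matrices}

\begin{defn}
A rational matrix $\m X$ with $O(k)$ rows and columns is \emph{compact} if it is given
as $\m X=C\m A^{-1}B$. Here $B,C$ are constant, and $\m A$ is a polynomial matrix of
dimension $O(k)$ and degree at most $e$ with $\m A(0)$ invertible.
\end{defn}

Each compact matrix in our algorithms is built from explicit matrices by a bounded
number of the constructions below. The implied constants are therefore absolute.

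\begin{lem}\label{lem:compact}
The following hold, and each construction has parallel cost $k^\omega e$.
\begin{enumerate}
\item[(i)] Transposes, submatrices, sums and products of compact matrices are compact.
\item[(ii)] Each minor of a compact matrix $\m X$ is a quotient of polynomials of degree
$O(\Delta)$. If $\m X(0)$ is invertible, then $\m X^{-1}$ is compact and we can compute
$\det\m X$.
\item[(iii)] A polynomial matrix with $O(k)$ rows and columns is compact if its row
degrees, or its column degrees, have sum $O(\Delta)$. Zero rows and columns count as
having degree $0$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), transposes and submatrices are immediate. For the sum and the product use
\[
\begin{bmatrix}\m A_1&0\\0&\m A_2\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\m A_1&-B_1C_2\\0&\m A_2\end{bmatrix}.
\]
For (ii), let $\m X$ be square. The matrix
$\left[\begin{smallmatrix}\m A&B\\-C&0\end{smallmatrix}\right]$ has determinant
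$\det\m A\det\m X$. Applied to square submatrices, this gives the degree bound. If
$\m X(0)$ is invertible, this matrix is invertible at $0$ and $\m X^{-1}$ is the
trailing block of its inverse. Theorem~\ref{thm:det} then gives $\det\m X$.

For (iii), a matrix $\m P$ of degree at most $e$ is a block of the inverse of
$\left[\begin{smallmatrix}I&-\m P\\0&I\end{smallmatrix}\right]$. If the row degrees of
$\m P$ have sum $O(\Delta)$, expand each row in powers of $x^e$. This gives
$\m P=\m E\bar{\m P}$, where $\bar{\m P}$ has degree less than $e$ and has $O(k)$ rows,
indexed by pairs $(i,t)$. Column $(i,t)$ of $\m E$ is $x^{te}\m 1_i$, with $\m 1_i$ a
unit vector. Let $Z$ send $\m 1_{(i,t)}$ to $\m 1_{(i,t-1)}$, and $\m 1_{(i,0)}$ to $0$.
Then $\m E$ consists of the rows $(i,0)$ of $(I-x^eZ)^{-1}$, so it is compact. Columns
are handled by transposition.
\end{proof}

The next lemma is Storjohann's high-order lifting \cite{Sto03}. We include a proof to
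make its depth visible.

\begin{lem}\label{lem:lifting}
Let $\m X$ be compact and let $N=2^ie=O(\Delta)$. At parallel cost $k^\omega e$ we can
compute the coefficients of $x^N,\dots,x^{N+e}$ in $\m X$, and any one row or column of
$\m X$ modulo $x^N$.
\end{lem}
\begin{proof}
For a polynomial matrix $\m P$ of degree less than $e$, define $\rho_t(\m P)$ by
\begin{equation}\label{eq:residue}
\m A^{-1}\m P=(\m A^{-1}\m P\bmod x^t)+x^t\m A^{-1}\rho_t(\m P).
\end{equation}
Then $\rho_t(\m P)$ is polynomial of degree less than $e$, and
$\rho_{t+t'}=\rho_t\circ\rho_{t'}$. One multiplication by $\m A$ modulo $x^e$ recovers
$\rho_t(\m P)$ from the coefficients of $\m A^{-1}\m P$ with indices in $[t,t+e)$. Let
$\mathcal W_t$ be the list of coefficients of $\m A^{-1}$ with indices in $[t-e,t+e)$.
Given $\mathcal W_t$, we can therefore apply $\rho_t$ to $O(k)$ columns by two matrix
products.

Newton iteration gives $\mathcal W_e$. From $\mathcal W_t$, with $t\ge e$, we obtain
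$\rho_{t-e}(I)$ and then $\rho_{2t-e}(I)$. Multiplying by $\m A^{-1}$ modulo $x^{2e}$
gives $\mathcal W_{2t}$. After $i$ steps we can form $C\m A^{-1}\rho_N(B)$ modulo
$x^{e+1}$, which proves the first claim.

Let $b$ be a column of $B$. Applying $\rho_{2^le}$ to the vectors $\rho_{te}(b)$ with
$t<2^l$ gives those with $2^l\le t<2^{l+1}$. After $i$ steps we have the $O(k)$ vectors
with $t<2^i$. Their products with $C\m A^{-1}$ modulo $x^e$ are the successive segments
of $C\m A^{-1}b$. Rows are handled by transposition.
\end{proof}

\subsection{Division by a Hermite Form}

\begin{lem}\label{lem:polyrem}
Let $\m X$ be a compact polynomial matrix. Let $\m T$ be in Hermite form, with as many
rows as $\m X$, $\deg\det\m T=O(\Delta)$ and $\det\m T(0)\ne0$. Then $\m X\rmd\m T$ can
be computed deterministically at parallel cost $k^\omega e$.
\end{lem}
\begin{proof}
We first balance the degrees $\delta_i$ of $\m T$. Put
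$t_i=\max(0,\lceil\delta_i/e\rceil-1)$ and consider the $O(k)$ pairs $(i,t)$ with
$0\le t\le t_i$. Let $\eta_{(i,t)}=e$ for $t<t_i$, and $\eta_{(i,t_i)}=\delta_i-t_ie$.
Let $\m E$ have columns $x^{te}\m 1_i$ as before. Define a square matrix $\bar{\m T}$ as
follows. For $t<t_i$, its column $(i,t)$ is $x^e\m 1_{(i,t)}-\m 1_{(i,t+1)}$. Its column
$(i,t_i)$ is column $i$ of $\m T$ cut into pieces in powers of $x^e$, with the leading
term $x^{\delta_i}$ kept in piece $(i,t_i)$.

The matrix $\bar{\m T}$ is row monic with degrees $\vec\eta$, all at most $e$. The
nonzero columns of $\m E\bar{\m T}$ are the columns of $\m T$. So $\m E$ induces a
surjection from the cokernel of $\bar{\m T}$ onto that of $\m T$. Both have dimension
$\sum\delta_i$ over $\K$. They are thus isomorphic, and $\det\bar{\m T}=\det\m T$. In
particular $\bar{\m T}(0)$ is invertible.

Let $\bar{\m X}$ have row $i$ of $\m X$ in position $(i,0)$ and zero rows elsewhere. Put
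$\bar{\m Y}=\bar{\m X}\rmd\bar{\m T}$. Then $\m E\bar{\m Y}$ is reduced modulo $\m T$
and congruent to $\m E\bar{\m X}=\m X$. It therefore suffices to find $\bar{\m Y}$.

By Lemma~\ref{lem:compact}(ii) we can choose $N=2^le=O(\Delta)$ with $N>\deg\m X$. The
series $\bar{\m T}^{-1}\bar{\m Y}$ and the compact matrix $\bar{\m T}^{-1}\bar{\m X}$
have the same coefficients from index $N$ on. Lemma~\ref{lem:lifting} thus gives
$\m Y'=\rho_N(\bar{\m Y})$, where $\rho_N$ is taken with respect to $\bar{\m T}$.
Equation \eqref{eq:residue} shows that $\bar{\m T}^{-1}\m Y'$ is strictly proper, and
that $\bar{\m T}^{-1}\bar{\m Y}$ is the strictly proper part of
$x^N\bar{\m T}^{-1}\m Y'$. Now
\[
(\bar{\m T}^{-1}\m Y')(1/x)=\bigl(x^{\vec\eta}\,\bar{\m T}(1/x)\bigr)^{-1}
\bigl(x^{\vec\eta}\,\m Y'(1/x)\bigr).
\]
Both matrices in parentheses on the right are polynomial of degree at most $e$, and the
first has constant term $I$. So this matrix is compact. Its coefficients with indices
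$N+1,\dots,N+e$ are those of $x^{-1},\dots,x^{-e}$ in the expansion of
$\bar{\m T}^{-1}\bar{\m Y}$ at infinity. We compute them by Lemma~\ref{lem:lifting} and
multiply this truncated expansion by $\bar{\m T}$. As $\deg\bar{\m T}\le e$, the
polynomial part of the product is $\bar{\m Y}$.
\end{proof}

\subsection{Removing a Denominator of Rank One}

\begin{defn}
A nonzero polynomial $\gamma$ is a \emph{rank one denominator} of $\m X$ if $\gamma\m X$
is polynomial, all its $2\times2$ minors are divisible by $\gamma$, and its entry in
some known position is coprime to $\gamma$.
\end{defn}

\begin{lem}\label{lem:ratrem}
Let $\m X$ be compact, with a given rank one denominator $\gamma$. Let $\m T$ be in
Hermite form, with as many rows as $\m X$, and put $\tau=\det\m T$. Suppose that
$\gamma$ and $\tau$ have degree $O(\Delta)$ and that $x,\gamma,\tau$ are pairwise
coprime. There is exactly one polynomial matrix $\m Y$, reduced modulo $\m T$, such that
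$\gamma\,\m T^{-1}(\m X-\m Y)$ is polynomial. It can be computed at parallel cost
$k^\omega e+\GC(\Delta)$.
\end{lem}
\begin{proof}
If $\m Y_1$ and $\m Y_2$ both qualify, the denominators of $\m T^{-1}(\m Y_1-\m Y_2)$
divide both $\gamma$ and $\tau$. This matrix is then polynomial and strictly proper,
hence zero.

The matrix $\m N=\gamma\m X$ has degree $O(\Delta)$. Let $\nu$ be its entry that is known
to be coprime to $\gamma$. Lemma~\ref{lem:lifting} gives the column $\m u$ and the row
$\m v$ of $\m N$ through that entry. The condition on minors says that
$\nu\m N\equiv\m{uv}\bmod\gamma$. With one modular inverse we compute
\[
\tilde{\m u}=\tau\cdot\bigl((\tau\nu)^{-1}\m u\bmod\gamma\bigr).
\]
Then $\tilde{\m u}\m v\equiv\m N\bmod\gamma$, so
$\m X'=\m X-\tilde{\m u}\,\gamma^{-1}\m v$ is polynomial. It is compact by
Lemma~\ref{lem:compact}, since $\tilde{\m u}$ is a single column and $\m v$ a single row,
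both of degree $O(\Delta)$. Compute $\m Y=\m X'\rmd\m T$ by Lemma~\ref{lem:polyrem}.
Since $\tau\m T^{-1}$ is polynomial, so is
\[
\gamma\,\m T^{-1}(\m X-\m Y)=\m T^{-1}\tilde{\m u}\m v+\gamma\,\m T^{-1}(\m X'-\m Y).
\qedhere
\]
\end{proof}

\section{Hermite Normal Form}\label{sec:hermite}

We first give three operations on the blocks of an unknown Hermite basis. We use them
to solve the case where a modulus of small degree is known, and then the general case.
The costs stated in the lemmas refer to runs in which all random choices and gcd calls
succeed. Failures are accounted for in Theorem~\ref{thm:reduction}.

\subsection{Blocks via Schur Complements}\label{sub:blocks}

In this subsection $\m F$ is a compact polynomial matrix of full row rank $k$, with
Hermite basis $\m H$. We assume that we know a monic multiple $\mu$ of $\det\m H$ with
$\deg\mu=O(\Delta)$ and $\mu(0)\ne0$.

Write $\m F=\m{HW}$. The matrix $\m W$ is polynomial and has a polynomial right inverse,
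so it has full row rank at every point of the algebraic closure $\bar\K$. For a
constant matrix $V$ with $k$ columns, put
\[
\Gam=\m WV,\qquad \m S=\m FV=\m H\Gam .
\]
The algorithm has access to $\m S$, while $\Gam$ serves only in the analysis. Let
$\gamma_a$ be the leading $a\times a$ minor of $\Gam$, with $\gamma_0=1$. Let $\gamma_a'$
be its minor on rows $1,\dots,a-1,a+1$ and columns $1,\dots,a$. Since $\m H^{-1}$ is
proper, Lemma~\ref{lem:compact}(ii) and the Cauchy--Binet formula show that all minors
of $\m W$ and $\Gam$ have degree $O(\Delta)$.

\begin{defn}
The matrix $V$ is \emph{good} if $\gamma_a$ is coprime to $x\mu$ for $1\le a\le k$, and
coprime to $\gamma_{a+1}\gamma_a'$ for $1\le a<k$.
\end{defn}

\begin{lem}\label{lem:good}
A random $V$ fails to be good with probability $O(k^2\Delta/|\Omega|)$.
\end{lem}
\begin{proof}
Treat the entries of $V$ as indeterminates. By Cauchy--Binet, the coefficients of
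$\gamma_a$ as a polynomial in $V$ are, up to sign, the maximal minors of the first $a$
rows of $\m W$. These have no common root. So for each root $\xi\in\bar\K$ of $x\mu$, the
value $\gamma_a(\xi)$ is a nonzero polynomial of degree $a$ in $V$.

The entries of $\Gam$ are linear forms in $V$ that are independent over $\K(x)$. Distinct
minors of a generic matrix are irreducible and not associates. Hence $\gamma_a$ is
irreducible in $\K(x)[V]$ and does not divide $\gamma_{a+1}\gamma_a'$. As its
coefficients have gcd $1$, it is also irreducible in $\K[x,V]$. If it has positive
degree in $x$, Gauss's lemma shows that
$\operatorname{Res}_x(\gamma_a,\gamma_{a+1}\gamma_a')$ is a nonzero polynomial in $V$.
Its degree is $O(k\Delta)$. If $\gamma_a$ has degree $0$ in $x$, then
$\gamma_a(0)\ne0$ already makes it coprime to everything.

Thus $V$ is good whenever it avoids the zeros of a nonzero polynomial over $\bar\K$ of
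degree $O(k^2\Delta)$. The Schwartz--Zippel lemma concludes the proof.
\end{proof}

\begin{lem}\label{lem:blocks}
Given a good $V$, each of the following has parallel cost $k^\omega e+\GC(\Delta)$.
\begin{enumerate}
\item[(i)] For an index $a$, compute $\gamma_a$ and the diagonal entry $h_a$.
\item[(ii)] Let $J=(a,b]$. Let $s$ be a given monic divisor of $\mu$ such that
$s\m H_J^{-1}$ is polynomial and $|J|\deg s=O(\Delta)$. Compute a square matrix $\m P$
of degree less than $\deg s$ such that $[\m P,\,sI]$ has Hermite basis $\m H_J$.
\item[(iii)] For $a<c<b$, compute $\m H_{(a,b]}$ from $\m H_{(a,c]}$ and $\m H_{(c,b]}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) As $\m H$ is lower triangular, the leading $a\times a$ minor of $\m S$ is
$h_1\cdots h_a\gamma_a$. It does not vanish at $0$, so Lemma~\ref{lem:compact}(ii)
computes it. Its gcd with $\mu$ is $h_1\cdots h_a$. Doing this for $a$ and $a-1$ gives
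$\gamma_a$ and $h_a$.

For the other two parts let $J=(a,b]$. Form the Schur complement of the leading
$a\times a$ block of $\m S$, and let $\m S_J$ be its diagonal block on $J$. This matrix is
compact. Define $\Gam_J$ from $\Gam$ in the same way. Block multiplication, using that
$\m H$ is lower triangular, gives
\begin{equation}\label{eq:schur}
\m S_J=\m H_J\Gam_J .
\end{equation}
By Sylvester's identity, each minor of $\Gam_J$ is $1/\gamma_a$ times the minor of $\Gam$
obtained by adjoining rows and columns $1,\dots,a$. In particular
$\det\Gam_J=\gamma_b/\gamma_a$.

(ii) The matrix $\gamma_a\Gam_J$ is polynomial, and its $2\times2$ minors are divisible
by $\gamma_a$. By \eqref{eq:schur} the same holds for $\gamma_a\m S_J$, whose top left
entry is $h_{a+1}\gamma_{a+1}$. So $\gamma_a$ is a rank one denominator of $\m S_J$.
Lemma~\ref{lem:ratrem} with $\m T=sI$ gives $\m P$ of degree less than $\deg s$ with
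\[
\gamma_a\m P\equiv\m H_J\,(\gamma_a\Gam_J)\bmod s .
\]
Both $\gamma_a$ and $\det(\gamma_a\Gam_J)=\gamma_a^{|J|-1}\gamma_b$ are units modulo $s$.
Hence $[\m P,\,sI]$ and $[\m H_J,\,sI]$ have the same column module. This is the column
module of $\m H_J$, because $s\m H_J^{-1}$ is polynomial.

(iii) Partition the three matrices in \eqref{eq:schur} after index $c$. Denote the
diagonal blocks of $\m H_J$ by $\m H_1,\m H_2$ and the unknown block by $\m H_{21}$. Then
$\m S_{11}=\m H_1\Gam_{11}$ and $\m S_{21}=\m H_{21}\Gam_{11}+\m H_2\Gam_{21}$, so
\begin{equation}\label{eq:merge}
\m X:=\m S_{21}\m S_{11}^{-1}\m H_1=\m H_{21}+\m H_2\Lam,
\qquad\text{where }\Lam=\Gam_{21}\Gam_{11}^{-1}.
\end{equation}
The matrix $\m X$ is compact, since $\m S_{11}(0)$ is invertible and the row degrees of
$\m H_1$ have sum $O(\Delta)$.

Up to sign, each minor of $\Lam$ is a maximal minor of the first block column of
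$\Gam_J$ divided by $\det\Gam_{11}=\gamma_c/\gamma_a$. It is therefore a minor of $\Gam$
divided by $\gamma_c$. So $\gamma_c\Lam$ is polynomial, its $2\times2$ minors are
divisible by $\gamma_c$, and by Cramer's rule its top right entry is $\gamma_c'$. Modulo
$\gamma_c$ we have $\gamma_c\m X\equiv\m H_2(\gamma_c\Lam)$, whose top right entry is
$h_{c+1}\gamma_c'$. Thus $\gamma_c$ is a rank one denominator of $\m X$.

Finally, $\m H_{21}$ is reduced modulo $\m H_2$, and
$\gamma_c\m H_2^{-1}(\m X-\m H_{21})=\gamma_c\Lam$ is polynomial. Hence
Lemma~\ref{lem:ratrem} with $\m T=\m H_2$ returns $\m H_{21}$.
\end{proof}

\begin{exmp}
Over $\mathbb Q$ take $V=I$ and
\[
\m F=\begin{bmatrix}x^2+x-2&x-1\\x^2+5x+5&x+2\end{bmatrix},\qquad\mu=-\det\m F=x^2-1 .
\]
The gcd of $x^2+x-2$ and $\mu$ is $h_1=x-1$. So $\gamma_1=x+2$ and $h_2=x+1$. Equation
\eqref{eq:merge} gives $\m X=(x^2+5x+5)/(x+2)$. Subtracting $(x+1)/(x+2)$, whose
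numerator is a multiple of $h_2$, leaves the polynomial $x+2$. Its remainder modulo
$h_2$ is $1$, and so
\[
\m H=\begin{bmatrix}x-1&0\\1&x+1\end{bmatrix}.
\]
\end{exmp}

\subsection{Hermite Bases with a Known Modulus}

\begin{lem}\label{lem:modular}
Let $s$ be monic of degree $e\ge1$ with $s(0)\ne0$, and let $\m P\in\K[x]^{k\times k}$
have degree less than $e$. The Hermite basis $\m H$ of $[\m P,\,sI]$ can be computed at
parallel cost $k^\omega e+\GC(ke)$, using $O(k)$ random matrices and gcd calls.
\end{lem}
\begin{proof}
For $k=1$ this is a gcd. Otherwise note that $s\m H^{-1}$ is polynomial, and hence so are
its diagonal blocks $s\m H_J^{-1}$. Subsection~\ref{sub:blocks} applies with
$\m F=[\m P,\,sI]$ and $\mu=s^k$. Lemma~\ref{lem:blocks}(ii), used on the two halves of
$(0,k]$, gives two instances of the same problem with the same $s$. We solve them in
parallel and join the results by Lemma~\ref{lem:blocks}(iii). The recursion has
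$O(\log k)$ levels, and on each level the dimensions have sum at most $k$.
\end{proof}

\subsection{The General Case}

In general the smallest admissible modulus $s$ can have degree $\Delta$, which is too
large for Lemma~\ref{lem:modular}. A random change of coordinates confines the large
moduli to a few indices. This is the preconditioning of \cite{KKS87}. We order Smith
forms so that each diagonal entry divides the next.

\begin{lem}\label{lem:smith}
Let $\m T\in\K[x]^{k\times k}$ be nonsingular, with Smith form $\m\Sigma$ and
$\sigma=\deg\det\m T$. Let $R\in\K^{k\times k}$ be random. With probability at least
$1-k^2(\sigma+1)/|\Omega|$, the matrix $R$ is invertible and the Hermite form of $R\m T$
equals $\m L\m\Sigma$ for a unit lower triangular polynomial matrix $\m L$.
\end{lem}
\begin{proof}
Let $d_a$ be the monic gcd of the $a\times a$ minors of $\m T$, and let $\xi$ be a root of
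$\det\m T$. Some $a\times a$ minor of $\m T$, divided by $d_a$, is nonzero at $\xi$. Take
the minor of $R\m T$ on the same columns and the first $a$ rows, divide it by $d_a$, and
evaluate at $\xi$. By Cauchy--Binet the result is a nonzero polynomial of degree $a$ in
$R$. With the stated probability, $\det R$ and all these polynomials are nonzero.

Suppose that this is so, and let $h_i,h_{ij}$ be the entries of the Hermite form of
$R\m T$. The product $h_1\cdots h_a$ is the gcd of the maximal minors of the first $a$
rows of $R\m T$. It is a multiple of $d_a$ and a divisor of $\det\m T$, and its quotient
by $d_a$ vanishes at no $\xi$. So it equals $d_a$, and the diagonal is $\m\Sigma$. For
$i>a$, the minor of the Hermite form on rows $1,\dots,a-1,i$ and columns $1,\dots,a$ is
$d_{a-1}h_{ia}$. It is divisible by $d_a$, so $h_a$ divides $h_{ia}$.
\end{proof}

We can now produce the two diagonal blocks on which the recursion of \cite{ZL16} rests.

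\begin{lem}\label{lem:split}
Let $\m F$ be a compact $k\times k$ polynomial matrix, with $k\ge2$ and $\m F(0)$
invertible. Let $\m H_1,\m H_2$ be the diagonal blocks of its Hermite form, of dimensions
$\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. At parallel cost $k^\omega e+\GC(\Delta)$ we
can find constant invertible matrices $R_i$ and Hermite forms $\m T_i$ such that
$\m G_i=R_i^{-1}\m T_i$ has Hermite form $\m H_i$, for $i=1,2$. This uses $O(k)$ random
matrices and gcd calls.
\end{lem}
\begin{proof}
Choose $R_1,R_2$ at random, and let $\m H'$ be the Hermite form of
$\m F'=\diag(R_1,R_2)\m F$. The column module of $\m F'$ has a block lower triangular
basis with diagonal blocks $R_i\m H_i$. So the diagonal blocks $\m T_i$ of $\m H'$ are the
Hermite forms of the $R_i\m H_i$, and they have the required property. We may assume
that they have the shape given in Lemma~\ref{lem:smith}. To compute them, we apply
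Subsection~\ref{sub:blocks} to $\m F'$, with $\mu$ equal to $\det\m F$ made monic.

Cut the index range of $\m T_i$ into intervals of lengths $1,2,4,\dots$, starting from its
last index. The final interval may be shorter. Let $J=(a,b]$ be one of them, and let $s$
be the diagonal entry of $\m H'$ in position $b$. By Lemma~\ref{lem:smith}, $\m H_J'$ is
a unit triangular polynomial matrix times a diagonal matrix whose entries divide $s$.
So $s(\m H'_J)^{-1}$ is polynomial. Moreover $s$ divides the diagonal entries of $\m T_i$
from position $b$ on, and there are at least $|J|$ of these. Therefore
\[
|J|\deg s\le\deg\mu=O(\Delta).
\]
We find $s$ by Lemma~\ref{lem:blocks}(i). If $s=1$, then $\m H'_J=I$. Otherwise
Lemmas~\ref{lem:blocks}(ii) and~\ref{lem:modular} give $\m H'_J$. The cost is within
the claimed bound, because $|J|^\omega\deg s=O(k^{\omega-1}\Delta)$. We treat the
$O(\log k)$ intervals in parallel and join them by $O(\log k)$ uses of
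Lemma~\ref{lem:blocks}(iii).
\end{proof}

\begin{algorithm}[t]
\caption{$\operatorname{ParallelHermite}(\m F)$}\label{alg:hermite}
\begin{algorithmic}[1]
\REQUIRE A compact $k\times k$ polynomial matrix $\m F$ with $\m F(0)$ invertible.
\ENSURE The Hermite form of $\m F$, if all random choices and gcd calls succeed.
\STATE $\mu:=\det\m F$, made monic; \textbf{if} $k=1$ \textbf{then return} $[\mu]$;
\STATE compute $R_1,\m T_1,R_2,\m T_2$ by Lemma~\ref{lem:split};
\STATE for $i=1,2$, let $k_i$ be the dimension of $\m T_i$ and
$e_i:=\max(1,\lceil(\deg\det\m T_i)/k_i\rceil)$;
\STATE represent $\m G_i:=R_i^{-1}\m T_i$ as a compact matrix with parameters $k_i,e_i$;
\STATE \textbf{in parallel} for $i=1,2$: $\m H_i:=\operatorname{ParallelHermite}(\m G_i)$;
\STATE choose a random $V$ and join $\m H_1,\m H_2$ by Lemma~\ref{lem:blocks}(iii),
applied to $\m F$;
\STATE \textbf{return} the result.
\end{algorithmic}
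\end{algorithm}

The complete recursion is Algorithm~\ref{alg:hermite}. Its line~4 is possible by
Lemma~\ref{lem:compact}(iii), because the row degrees of $\m T_i$ have sum
$\deg\det\m T_i$.

\begin{thm}\label{thm:reduction}
Let $\m F\in\K[x]^{n\times n}$ be nonsingular, and let the integer $d\ge1$ bound its
average row degree or its average column degree. Suppose that $|\Omega|\ge cn^5d$, for a
sufficiently large absolute constant $c$. Then a Las Vegas algorithm computes the
Hermite and Smith forms of $\m F$ at parallel cost $n^\omega d+\GC(nd)$.
\end{thm}
\begin{proof}
Both normal forms commute with a substitution $x\mapsto x+\xi$. For random $\xi$, the
matrix $\m F(\xi)$ is singular with probability at most $nd/|\Omega|$. The input and the
output have $O(n^2d)$ coefficients, so we can shift both within the bound. We may thus
assume that $\m F(0)$ is invertible. By Lemma~\ref{lem:compact}(iii), $\m F$ is compact
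with parameters $n,d$, and we run Algorithm~\ref{alg:hermite}.

\emph{Cost.} Apart from its recursive calls, a call with parameters $k,e$ has parallel
cost $k^{\omega-1}\Delta+\GC(\Delta)$. A call below the root computes a diagonal block
$\m H_J$ of the Hermite form of the input, and has $\Delta\le|J|+\deg\det\m H_J$. The
intervals $J$ on one level are disjoint, so these values of $\Delta$ have sum at most
$n+nd$. Each of the $O(\log n)$ levels thus has parallel cost $n^\omega d+\GC(nd)$.

\emph{Probability.} In all, $O(n^2)$ random matrices are drawn. Conditioned on the
success of the earlier steps, each fails with probability $O(n^3d/|\Omega|)$, by
Lemmas~\ref{lem:good} and~\ref{lem:smith}. There are $O(n^2)$ gcd calls, and we run
$O(\log 2n)$ independent copies of each. With suitable constants, the total probability
of failure is at most $1/8$.

\emph{Verification.} We stop a run if it attempts an impossible operation or exceeds
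its bounds on work or depth. Given an output $\m H$, we check that it is in Hermite
form, that $\det\m H$ equals $\det\m F$ made monic, and that $\m F\rmd\m H=0$. These tests
are deterministic, by Theorem~\ref{thm:det} and Lemma~\ref{lem:polyrem}. If they pass,
then $\m H^{-1}\m F$ is polynomial with a nonzero constant determinant, so $\m H$ is
correct.

\emph{Smith form.} Draw a random $R$, check that it is invertible, and compute the
Hermite form of $R\m F$. Check that each diagonal entry divides the next one and all
entries of its own column. This has parallel cost $n^2d$. If the check passes, the
diagonal is the Smith form of $\m F$. By Lemma~\ref{lem:smith}, the total probability of
failure stays below $1/2$.
\end{proof}

\begin{rem}\label{rem:necessary}
Let $f$ be monic and $h=\gcd(f,g)$. The Hermite form of
$\left[\begin{smallmatrix}f&g\\0&1\end{smallmatrix}\right]$ is
$\left[\begin{smallmatrix}h&0\\t&f/h\end{smallmatrix}\right]$, where
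$tg\equiv h\bmod f$. If $f$ and $g$ have degree at most $nd$, padding with an identity
block gives an $n\times n$ matrix of average row degree at most $d$. So for $n\ge2$, any
algorithm for the problem of Theorem~\ref{thm:reduction} solves the gcd problem of
degree $nd$.
\end{rem}

\section{Efficient Gcd Computation}\label{sec:gcd}

It remains to bound $\GC$. Let $f$ be monic of degree $N\ge1$ and let $\deg g<N$.
\emph{Modular composition} is the linear map $c\mapsto c(g)\bmod f$ on polynomials of
degree at most $N$. Its transpose, \emph{power projection}, sends a linear form $\ell$ to
the values $\ell(g^i\bmod f)$ for $0\le i\le N$. Transposing a linear circuit changes its
size by at most a constant factor and its depth by at most a logarithmic factor. The
algorithms in the next lemma are those of \cite{BK78,Sho94} and \cite{KU11}. We recall
them in order to check their depth.

\begin{lem}\label{lem:compose}
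Modular composition and power projection can be performed
\begin{enumerate}
\item[(i)] over any field, at parallel cost $N^{(\omega+1)/2}$;
\item[(ii)] over $\mathcal A=(\ZZ/p^\kappa)[z]/(\varphi)$, for fixed $\varepsilon>0$, with
$N^{1+\varepsilon}\beta^{O(1)}$ bit operations and depth $\beta^{O(1)}$. Here
$\beta=\log_2(2N|\mathcal A|)$, the polynomial $\varphi$ is monic and irreducible modulo
the prime $p$, and $\mathcal A/(p)$ has at least $N^3$ elements.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $t=\lceil\sqrt{N+1}\,\rceil$. Compute $g^i$ and $g^{ti}$ modulo $f$ for all $i<t$,
independently, by repeated squaring. Composition then takes the product of a $t\times t$
and a $t\times N$ matrix, followed by $t$ independent modular products and a sum.
Projection is the transposed circuit.

(ii) Fix an integer $m$, and put $a=\lceil(N+1)^{1/m}\rceil$ and $L=maN$. We may assume
that $N$ is large enough for $L\le N^3$. Compute $g_l=g^{a^l}\bmod f$ for $l<m$. If $i$
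has digits $i_l$ in base $a$, then $g^i$ is congruent to $\prod_lg_l^{i_l}$, which has
degree less than $L$. Evaluate the $g_l$ at points $\xi_1,\dots,\xi_L\in\mathcal A$ that
are distinct modulo $p$. Composition is the map
\[
\Phi:(c_i)_i\longmapsto\Bigl(\sum_ic_i\prod_{l<m}g_l(\xi_t)^{i_l}\Bigr)_{1\le t\le L}
\]
followed by interpolation and reduction modulo $f$. The last two steps and their
transposes have parallel cost $L$ over $\mathcal A$. It remains to apply $\Phi$ and
$\Phi^T$.

Lift the input vector and the values $g_l(\xi_t)$ to $\ZZ[z]$, with degree less than
$\deg\varphi$ and coefficients in $[0,p^\kappa)$. Over $\ZZ[z]$, each output is a sum of
at most $L$ products of at most $ma$ of these lifts. So its degree and the bit length of
its coefficients are bounded by some $b=O(a\beta)$. By Chebyshev's estimates there are
primes $\pi$ with $b<\pi=O(b)$ whose product exceeds $2^b$. For each of them, reduce
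modulo $\pi$ and substitute $z=0,\dots,b$. This gives $O(b^2)$ independent problems, each
with $L$ points in $\FF_\pi^m$.

To apply $\Phi$, tabulate the $m$-variate polynomial on all of $\FF_\pi^m$, one variable
at a time, and look up the $L$ values. The table takes $O(\pi^{m+1})$ operations. To
apply $\Phi^T$, sort the points, add up the weights of equal points, and apply the
transpose of the tabulation. Then interpolate in $z$, use Chinese remaindering, and
reduce into $\mathcal A$. These conversions take $b^{O(1)}$ operations per entry, with an
exponent independent of $m$.

Every step has depth $\beta^{O(1)}$, and the total work is $N^{1+O(1/m)}\beta^{O(m)}$.
Choose $m$ large enough in terms of $\varepsilon$.
\end{proof}

\begin{thm}\label{thm:gcd}
The gcd problem of degree $N$ has a Las Vegas algorithm
\begin{enumerate}
\item[(i)] of parallel cost $N^{(\omega+1)/2}$ in characteristic zero;
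\item[(ii)] with $N^{1+\varepsilon}(\log q)^{O(1)}$ bit operations and depth
$(\log q)^{O(1)}$ over $\FF_q$, for $q\ge2N^3$ and fixed $\varepsilon>0$.
\end{enumerate}
\end{thm}
\begin{proof}
We may assume that $f$ is monic of degree $N\ge1$ and that $\deg g<N$.

\emph{Characteristic polynomials.} Consider multiplication by $g$ on $\K[x]/(f)$, and let
$\psi(T)$ be its reversed characteristic polynomial. The traces of $1,x,\dots,x^{N-1}$
are read from the logarithmic derivative of the reversal of $f$. One power projection
then gives the first $N$ terms of
\[
\psi'/\psi=-\sum_{i\ge1}\operatorname{Tr}(g^i)\,T^{i-1}.
\]
Suppose that $\psi_t=\psi\bmod T^t$ is known, and write $\psi=\psi_t(1+w)$. Then $T^t$
divides $w$, and $w'\equiv\psi'/\psi-\psi_t'/\psi_t\bmod T^{2t-1}$. An integration thus
doubles the precision. Starting from $\psi_1=1$, we find $\psi$ in
$\lceil\log_2(N+1)\rceil$ steps, dividing only by integers that are at most $N$.

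Over $\FF_q$ we use a lift, as in \cite{BGPS05}. Lift $f$ and $g$ to the ring
$\ZZ[z]/(\varphi)$, where $\varphi$ is a monic lift of the defining polynomial of
$\FF_q$, keeping $f$ monic. This ring is torsion free and contains the coefficients of
$\psi$ and of each $w$. An integration therefore loses at most $\log_2N$ digits of
$p$-adic precision. So it suffices to compute the traces modulo $p^\kappa$ with
$\kappa=O(\log^22N)$, which Lemma~\ref{lem:compose}(ii) allows.

\emph{Inverses.} If $g$ is a unit modulo $f$, its characteristic polynomial $c$ has
$c(0)\ne0$. By Cayley--Hamilton, composing $(c(0)-c(T))/(c(0)T)$ with $g$ gives
$g^{-1}\bmod f$.

\emph{Gcds.} Draw $\lambda$ from a set of $2N$ field elements and put $u=f+\lambda g$.
Write $u=u_0u_1$ with monic factors, where every irreducible factor of $u_0$ divides $g$
and $u_1$ is coprime to $g$. The characteristic polynomial of $g$ modulo $u$ is
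$T^rc(T)$, where $r=\deg u_0$ and $c(0)\ne0$. Here $c(g)$ vanishes modulo $u_1$, while
$c(g)-c(0)$ is nilpotent modulo $u_0$. Hence
\[
\theta=1-\bigl(1-c(g)/c(0)\bigr)^N\bmod u
\]
is $1$ modulo $u_0$ and $0$ modulo $u_1$. The characteristic polynomial of $x\theta$
modulo $u$ is then $T^{N-r}u_0(T)$, which gives $u_0$.

The polynomial $h=\gcd(f,g)=\gcd(u,g)$ divides $u_0$. Equality holds exactly when $u_0$
divides $g$, and we test this. Equality can fail only if some irreducible factor of $h$
divides $u/h=f/h+\lambda g/h$. As $f/h$ and $g/h$ are coprime, each factor excludes at
most one $\lambda$. The probability of failure is thus at most $1/2$.

In all we have used a bounded number of compositions and projections, together with
further steps of parallel cost $N$. Lemma~\ref{lem:compose} gives both bounds.
\end{proof}

\begin{thm}\label{thm:main}
Let $\m F\in\K[x]^{n\times n}$ be nonsingular, and let the integer $d\ge1$ bound its
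average row degree or its average column degree. The Hermite and Smith forms of $\m F$
can be computed by a Las Vegas algorithm within the following bounds.
\begin{enumerate}
\item[(i)] If $\K=\FF_q$ and $\varepsilon>0$ is fixed, the depth is $(\log ndq)^{O(1)}$
and the number of bit operations is
\[
\bigl(n^\omega d+(nd)^{1+\varepsilon}\bigr)(\log ndq)^{O(1)}.
\]
The implied constants depend on $\varepsilon$.
\item[(ii)] If $\K$ has characteristic zero, the depth is polylogarithmic in $nd$ and
the number of field operations is $\sO(n^\omega d+(nd)^{(\omega+1)/2})$. This is
$\sO(n^\omega d)$ when $d\le n$.
\end{enumerate}
\end{thm}
\begin{proof}
Combine Theorems~\ref{thm:reduction} and~\ref{thm:gcd}. In case (i), both theorems
require a field with polynomially many elements in $nd$. If $\FF_q$ is too small we pass
to an extension of degree $O(\log 2nd)$, which changes neither normal form. The extension
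and the embedding of $\FF_q$ are found in randomized sequential time $(\log ndq)^{O(1)}$
\cite{Rab80}. Each field operation also takes $(\log ndq)^{O(1)}$ bit operations. In
case (ii), the inequality $(nd)^{(\omega+1)/2}\le n^\omega d$ is equivalent to $d\le n$.
\end{proof}

\section{Conclusion}

For nonsingular polynomial matrices over a finite field, the Hermite and Smith forms
can be computed in depth polynomial in $\log(ndq)$ with essentially the work of the
fastest sequential algorithms. Over any other field, the only remaining obstacle to
work $\sO(n^\omega d)$ at polylogarithmic depth is the gcd of two scalar polynomials.

Our algorithm is randomized, unlike that of \cite{ZL16}, and we do not know a
deterministic version with the same bounds. We have also made no attempt to minimize the
powers of the logarithms. Finally, the method does not give the Popov form. That form
contains Pad\'e approximation as a special case, and we have avoided this problem
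rather than solved it. It would be interesting to know whether Pad\'e approximants can
be computed in polylogarithmic depth with nearly linear work.

\end{document}
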